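\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\theoremstyle{plain}
\newtheorem*{mainresult}{Main Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\fkK}{\mathfrak K}
\newcommand{\clE}{\mathcal E}
\newcommand{\clN}{\mathcal N}
\newcommand{\clO}{\mathcal O}
\newcommand{\clQ}{\mathcal Q}
\newcommand{\clW}{\mathcal W}
\newcommand{\clZ}{\mathcal Z}
\newcommand{\bfT}{\mathbf T}
\newcommand{\sfD}{\mathsf D}
\newcommand{\sfP}{\mathsf P}
\newcommand{\sfS}{\mathsf S}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Finite-dimensional feedback for equations with long memory]{Finite-dimensional output-based feedback stabilizability from arbitrary subdomains for nonautonomous parabolic equations with long memory}
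\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear parabolic equations with positive instantaneous diffusion, memory in the principal part, and bounded space-time dependent reaction and convection are stabilized with finitely many actuators and sensors placed in arbitrarily small prescribed subdomains. The input is produced by a finite-dimensional sampled-data compensator, so no growing history is stored. Its design uses the coefficients at all times. The kernel may be any sum of an integrable kernel of positive type and a nonnegative, nonincreasing, convex, locally integrable one. For Riesz kernels $t^{\gamma-1}$, the energy norm of state and input decays like $t^{-1-\gamma}$, and for generic initial states no finite family of actuators does better. The proof rests on a nonautonomous Hautus test, which is necessary and sufficient for the existence of an $L^2$-stabilizing compensator of this type. The test also gives local stabilization of the Navier--Stokes equations with such memory, in bounded two- and three-dimensional $C^2$ domains, to nonstationary trajectories bounded in $W^{1,\infty}$.
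\end{abstract}

\maketitle

\section{Introduction}
We consider, for $t>0$, the controlled equation with memory
\begin{subequations}\label{sys}
\begin{align}
&\partial_ty-\nu\Delta y-\eta\int_0^t\fkK(t-s)\Delta y(s)\,ds+ay+b\cdot\nabla y=\sum_{j=1}^{M^d}u_j(t)1_{\omega^j},\qquad y(0)=y_0,\\
&w_i(t)=\int_{\omega_{\rm m}^i}y(x,t)\,dx,\qquad 1\le i\le S^d,
\end{align}
\end{subequations}
under homogeneous Dirichlet or Neumann conditions. Here $\Omega\subset\R^d$ is a bounded connected Lipschitz domain, $\nu,\eta>0$, and $a(x,t)\in\R$ and $b(x,t)\in\R^d$ are bounded and measurable. Two open cubes $\clO,\clO_{\rm m}\subset\Omega$ are prescribed. They may be arbitrarily small, and disjoint. The supports $\omega^j$ of the actuators and $\omega^i_{\rm m}$ of the sensors are obtained by dividing $\clO$ into $M^d$ equal cubes and $\clO_{\rm m}$ into $S^d$ equal cubes.

The kernel is
\begin{equation}\label{ker}
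\fkK=\fkK_1+\fkK_2,\qquad
\begin{aligned}
&\fkK_1\in L^1(\R_+)\text{ of positive type},\\
&\fkK_2\text{ nonnegative, nonincreasing, convex, and integrable on }(0,1).
\end{aligned}
\end{equation}
Positive type means that the Laplace transform satisfies $\re\widehat\fkK_1(s)\ge0$ for $\re s>0$. Thus $\fkK$ may be unbounded and need not be integrable at infinity. Our principal example is the Riesz kernel $\fkK(t)=t^{\gamma-1}$, $0<\gamma<1$. The exponential kernel $\fkK(t)=e^{-\gamma t}$, $\gamma>0$, is included as well.

\subsection{Finite-dimensional output-based feedback}
Khan, Mahajan, and Rodrigues \cite{KMR} study this equation with actuators and sensors spread through the whole of $\Omega$. Their input is computed by a Luenberger observer, which is a copy of the equation and carries its own history. They obtain Lyapunov stability for kernels of positive type, and the decay rate $\gamma$ for the exponential kernel. In \cite[Sect.~8.1]{KMR} they ask whether the state decays for weakly singular kernels, at what rate, and whether less of the history can be stored.

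We address these questions with the actuators and sensors confined to $\clO$ and $\clO_{\rm m}$, and with a controller that stores a fixed number of scalars. By a \emph{compensator} we mean a recursion
\begin{equation}\label{comp}
\xi_{j+1}=F_j\xi_j+L_jw(t_j),\qquad u(t)=K_j\xi_j\quad\text{for }t\in I_j\coloneqq[t_j,t_{j+1}),\qquad t_j\coloneqq jh,
\end{equation}
where $h>0$, $\xi_j\in\R^N$, and $(F_j,L_j,K_j)_{j\in\Z}$ is a bounded sequence of matrices. Let $H=L^2(\Omega)$, let $V$ be $H_0^1(\Omega)$ or $H^1(\Omega)$ according to the boundary condition, and put
\[
\clE(t)\coloneqq\Bigl(\int_t^{t+1}\bigl(|y(s)|_V^2+|u(s)|^2\bigr)\,ds\Bigr)^{1/2}.
\]

\begin{mainresult}
Let $\fkK$ be as in \eqref{ker}. For all large enough $M$ and $S$, there are a compensator \eqref{comp} and a constant $D$ such that every solution of \eqref{sys}, \eqref{comp} satisfies
\[
\sup_{t\ge0}|y(t)|_H\le D(|y_0|_H+|\xi_0|),\qquad \lim_{t\to\infty}|y(t)|_H=0,\qquad \lim_{j\to\infty}\xi_j=0.
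\]
For the Riesz kernel, moreover,
\[
|y(t)|_H+\clE(t)\le D(1+t)^{-1-\gamma}(|y_0|_H+|\xi_0|).
\]
For the exponential kernel and any given $\mu<\gamma+\eta/\nu$, the numbers $M,S$ and the compensator can be chosen so that this bound holds with $e^{-\mu t}$ in place of $(1+t)^{-1-\gamma}$.

Outside a meagre set of initial states, no input gives $\clE(t)=o(t^{-1-\gamma})$ for the Riesz kernel, or $\clE(t)=O(e^{-\mu t})$ with $\mu>\gamma+\eta/\nu$ for the exponential kernel.
\end{mainresult}

This follows from Theorems~\ref{T:main}, \ref{T:decay}, \ref{T:hautus}, and~\ref{T:opt}, together with Section~\ref{S:ker}. The same statements hold for the linearized Navier--Stokes equations with memory. The nonlinear equations are treated in Theorem~\ref{T:NS}.

\subsection{A nonautonomous Hautus test}
Stabilization from an arbitrary subdomain is usually derived from spectral theory, for autonomous equations, or from null controllability, for nonautonomous ones. Neither is available for \eqref{sys}.

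We replace them by a family of inequalities on the whole time axis, one for each weight $e^{-\sigma t}$, $\sigma\ge0$. Theorem~\ref{T:main} shows that these inequalities characterize the existence of a stabilizing compensator. The central step, Lemma~\ref{L:half}, glues the exponential weights into a half-Gaussian one and obtains estimates on half-lines.

The inequalities involve no initial or final time. They can therefore be checked with a Carleman weight that depends on $x$ alone. Such a weight commutes with the memory operator, and this is why rough and singular kernels cause no difficulty.

\subsection{Literature review}
Without memory, stabilization to nonstationary trajectories from an arbitrary subdomain was obtained by Barbu, Rodrigues, and Shirikyan \cite{BRS} through null controllability; see also \cite{PR}. With memory, null controllability from a fixed region fails in general \cite{GI,FMS,SV}, and has been recovered with controls that sweep the domain \cite{CZZ}.

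For autonomous equations with exponential kernels, state feedbacks are constructed in \cite{DMM,AM,SAMN,SN}, and in \cite{ABM} for fluids near a steady state. In that setting $-(\gamma+\eta/\nu)$ is known to be an accumulation point of the spectrum \cite{AM,SAMN}. Finite-dimensional compensators for autonomous systems are found in \cite{Cu} and, for a parabolic equation coupled with an ordinary one, in \cite{BK}. For nonautonomous equations with memory, the closest work known to us is \cite{KMR}.

Several ingredients are borrowed. The autonomous test is due to Hautus \cite{Ha}. The study of a nonautonomous equation as an operator on the time axis is standard in dichotomy theory \cite{CL}, and a different, averaged, nonautonomous Hautus test appears in \cite{HHO}. Inverting the convolution in front of the Laplacian is a device of MacCamy \cite{Ma}. Lemma~\ref{L:corona} is the corona theorem for nest algebras \cite{Ar,KMT}, whose use for time-varying systems is classical \cite{Fe}. The form of our controller resembles that of \cite{WMD}, and the algebraic decay is an off-diagonal estimate in the spirit of \cite{Ja}. Lemma~\ref{L:carl} is the classical elliptic Carleman estimate \cite{Ho} with a complex parameter, extended to weak solutions by duality (cf.~\cite{IP}). For Carleman estimates with fractional time derivatives on bounded time intervals, see \cite{LHY}.

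\subsection{Outline of paper and notation}
Section~\ref{S:ass} lists the abstract assumptions, and Section~\ref{S:stab} constructs the compensator. Section~\ref{S:sat} verifies the assumptions for scalar equations and for fluids. Section~\ref{S:opt} proves the optimality of the rates, Section~\ref{S:NS} treats the nonlinear fluid equations, and Section~\ref{S:fin} records the limitations of the results.

For a Hilbert space $X$ we write $L^2X\coloneqq L^2(\R;X)$, with norm $\|\cdot\|_X$. The norm over $(-\infty,T)$ is $\|\cdot\|_{X,T}$. We omit $X$ when it is $H$, a Euclidean space, or a product of these. For an interval $I$,
\[
\clW(I)\coloneqq\{y\in L^2(I;V)\mid\dot y\in L^2(I;V')\},\qquad \clW\coloneqq\clW(\R),\qquad\|\cdot\|_{\clW,T}\coloneqq\|\cdot\|_{\clW(-\infty,T)}.
\]
Recall that $\clW$ embeds in $C_0(\R;H)$. An operator $Z$ is \emph{causal} if $Z\psi$ vanishes on $(-\infty,T)$ whenever $\psi$ does. For $k$ bounded and holomorphic in $\{\re s>0\}$, we denote by $k(\partial_t)$ the Fourier multiplier with symbol $k(i\,\cdot)$, which is causal. Spaces are complexified when needed. Constants $C$ may change from line to line.

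\section{Assumptions}\label{S:ass}
We work with the abstract system
\begin{equation}\label{abs}
\dot y+\nu Ay+\eta\,\fkK*Ay+\Arc y=U^\diamond u+f,\qquad y(0)=y_0,\qquad w=W^\vee y.
\end{equation}
Here $U=(U_j)$ and $W=(W_i)$ are finite families in $H$, $U^\diamond u\coloneqq\sum_ju_jU_j$, and $W^\vee y\coloneqq((W_i,y)_H)_i$. Thus $U^\vee$ is the adjoint of $U^\diamond$.

\begin{assumption}\label{A1}
The real Hilbert spaces $V\subset H=H'$ are infinite-dimensional, with dense and compact inclusion. The operator $A\in\mathcal L(V,V')$ is symmetric and nonnegative, and $|v|_V^2=\langle Av,v\rangle+|v|_H^2$.
\end{assumption}

Let $0\le\alpha_1\le\alpha_2\le\cdots$ be the eigenvalues of $A$, and let $\Pi$ be the orthogonal projection onto $\ker A$.

\begin{assumption}\label{A2}
The map $\Arc\colon\R\to\mathcal L(V,H)$ is strongly measurable and bounded.
\end{assumption}

The next assumption involves the desired exponential rate $\mu\ge0$. For long memory we take $\mu=0$.

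\begin{assumption}\label{A3}
We have $e^{-s_0t}\fkK\in L^1(\R_+)$ for some $s_0$. The function
\[
n(s)\coloneqq\bigl(\nu+\eta\widehat\fkK(s-\mu)\bigr)^{-1},
\]
defined for large $\re s$, extends holomorphically to $\{\re s>0\}$ and continuously to $\{\re s\ge0\}$, where it tends to $1/\nu$ as $|s|\to\infty$.
\end{assumption}

For $y_0\in H$, $u\in L^2(0,T)$, and $f\in L^2(0,T;V')$, system \eqref{abs} has a unique solution in $\clW(0,T)$. Indeed, on short intervals the memory term is a small perturbation of the parabolic equation.

Put $B\coloneqq\Arc-\mu$. For $\re\sigma\ge0$ define
\[
\clN_\sigma\coloneqq n(\sigma+\partial_t)(1-\Pi)+\nu^{-1}\Pi,\qquad
\clQ_\sigma\coloneqq\clN_\sigma(\partial_t+\sigma+B)+A\in\mathcal L(\clW,L^2V').
\]
We drop the index when $\sigma=0$. The operator $\clQ$ arises from \eqref{abs} on multiplying by $e^{\mu t}$ and inverting the convolution in front of $A$. For real $\sigma$, the formal adjoint of $\clQ_\sigma$ is $\clQ_\sigma^*=(\sigma-\partial_t+B^*)\clN_\sigma^*+A$.

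\begin{assumption}[Hautus test]\label{A4}
There is $c>0$ such that, for all real $\sigma\ge0$ and all $y,q\in\clW$ with $\clQ_\sigma y,\clQ_\sigma^*q\in L^2H$,
\begin{equation}\label{hautus}
\|y\|\le c\bigl(\|\clQ_\sigma y\|+\|W^\vee y\|\bigr),\qquad
\|q\|\le c\bigl(\|\clQ_\sigma^*q\|+\|U^\vee\clN_\sigma^*q\|\bigr).
\end{equation}
\end{assumption}

For an autonomous equation without memory, the Fourier transform in time turns \eqref{hautus} into the usual Hautus conditions on the half-plane $\{\re s\ge-\mu\}$.

\section{Stability of the closed-loop coupled system}\label{S:stab}
We identify a sequence $(\xi_j)$ with the step function equal to $\xi_j$ on $I_j$. For $t\in I_j$ set
\[
\sfS y(t)\coloneqq y(t_j),\qquad\sfD y(t)\coloneqq y(t-h),\qquad\phi(t)\coloneqq e^{\mu(t-t_j)}.
\]
In the variables $e^{\mu t}y(t)$ and $e^{\mu t_j}\xi_j$, the closed loop is described by the following operator, acting on pairs $Z=(y,\xi)\in\clW\times\ell^2(\Z;\R^N)$:
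\begin{equation}\label{T}
\mathbb TZ\coloneqq\Bigl(\clN\rho(Z)+Ay,\ \ \xi-e^{\mu h}\sfD(F\xi+LW^\vee\sfS y)\Bigr),\qquad\rho(Z)\coloneqq\dot y+By-\phi\,U^\diamond K\xi.
\end{equation}
We call the compensator \emph{$\mu$-stabilizing} if there is $C$ such that, for all such $Z$ and all $T\in h\Z$,
\begin{equation}\label{stab}
\|y\|_{\clW,T}+\|\xi\|_T\le C\bigl(\|g\|_{V',T}+\|e\|_T\bigr),\qquad\text{where }(g,e)=\mathbb TZ.
\end{equation}
This is $L^2$-stability under disturbances of the plant and of the compensator. Both sides depend only on the restriction of $Z$ to $(-\infty,T)$.

\begin{theorem}\label{T:main}
Let Assumptions~\ref{A1}--\ref{A3} hold. A $\mu$-stabilizing compensator exists if and only if Assumption~\ref{A4} holds.
\end{theorem}

\begin{theorem}\label{T:decay}
Let Assumptions~\ref{A1}--\ref{A3} hold, and let \eqref{comp} be $\mu$-stabilizing.
\begin{enumerate}
\item[(a)] If $e^{\mu t}f\in L^2(\R_+;V')$, the solution of \eqref{abs}, \eqref{comp} satisfies
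\[
\|e^{\mu t}y\|_{\clW(\R_+)}+\|e^{\mu t}\xi\|_{L^2(\R_+)}\le D\bigl(|y_0|_H+|\xi_0|+\|e^{\mu t}f\|_{L^2(\R_+;V')}\bigr).
\]
In particular, $e^{\mu t}|y(t)|_H$ obeys a bound of the same form and tends to zero.
\item[(b)] Suppose also that $f=0$ and $\nu n=1-\widehat r$, where $r\in L^1(\R_+)$ and $|r(t)|\le Ct^{-\beta}$ for $t\ge1$, with $\beta>1$. Then
\[
|y(t)|_H+|\xi(t)|+\clE(t)\le De^{-\mu t}(1+t)^{-\beta}(|y_0|_H+|\xi_0|).
\]
\end{enumerate}
\end{theorem}

\subsection{Auxiliary results}
Let $Z$ be a bounded causal operator between spaces $L^2X$, and let $\theta\ge0$ be a nonincreasing function of time. The superlevel sets of $\theta$ are left half-lines, so the layer-cake formula gives
\begin{equation}\label{layer}
\|\theta Z\psi\|\le\|Z\|\,\|\theta\psi\|.
\end{equation}
Hence $Z_\sigma\coloneqq e^{-\sigma t}Ze^{\sigma t}$ is causal and $\|Z_\sigma\|\le\|Z\|$ for $\re\sigma\ge0$. This notation agrees with $\clN_\sigma$. We call $Z$ \emph{regular} if $\|Z_{i\vartheta}-Z\|\to0$ as $\vartheta\to0$ in $\R$.

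Fix an even Schwartz probability density $\mathrm p$ whose Fourier transform is supported in $[-1,1]$, and put
\[
\Phi_\ell Z\coloneqq\int_\R Z_{i\vartheta/\ell}\,\mathrm p(\vartheta)\,d\vartheta.
\]
This operation multiplies the Schwartz kernel of $Z$ by $\widehat{\mathrm p}((t-s)/\ell)$. Therefore $\Phi_\ell Z$ is causal, its kernel is supported in $0\le t-s\le\ell$, and $\|\Phi_\ell Z\|\le\|Z\|$. If $Z$ is regular, then so is $\Phi_\ell Z$, and $\Phi_\ell Z\to Z$ in norm as $\ell\to\infty$.

\begin{lemma}\label{L:G}
There is $\kappa\ge1$ such that $\clQ+\kappa$ has a bounded causal inverse $G\colon L^2V'\to\clW$. For real $\sigma\ge0$, the operators $G_\sigma=(\clQ_\sigma+\kappa)^{-1}$ and $G_\sigma^*=(\clQ_\sigma^*+\kappa)^{-1}$ are uniformly bounded from $L^2V'$ to $\clW$. The operators
\[
E\coloneqq\kappa G\in\mathcal L(L^2H),\qquad\Gamma\coloneqq G\clN U^\diamond,
\]
the latter also taken with values in $L^2H$, are regular. Finally, there is $\sigma_1>0$ such that $\|E_\sigma\|\le\frac12$ for $\sigma\ge\sigma_1$.
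\end{lemma}

\begin{proof}
By Assumption~\ref{A3}, $|sn(s)-s/\nu|\le|s|/(4\nu)+\kappa_0$ for some $\kappa_0$. For $\kappa\ge\max\{1,4\kappa_0\}$ it follows that
\begin{equation}\label{symbol}
|sn(s)+\kappa+\alpha|\ge\tfrac14\bigl(|s|/\nu+\kappa+\alpha\bigr),\qquad\re s\ge0,\quad\alpha\ge0.
\end{equation}
The same holds with $1/\nu$ in place of $n(s)$. Expanding in eigenvectors of $A$, we see that $G^0\coloneqq(\clN\partial_t+A+\kappa)^{-1}$ is a causal multiplier, with
\begin{equation}\label{G0}
\|G_\sigma^0g\|_V+\|(\partial_t+\sigma)G_\sigma^0g\|_{V'}\le C\|g\|_{V'},\qquad
\|G_\sigma^0g\|_V\le4(\kappa+\re\sigma/\nu)^{-1/2}\|g\|.
\end{equation}
Choose $\kappa$ so large that $G_\sigma^0\clN_\sigma B$ has norm at most $\frac12$ on $L^2V$ for all $\re\sigma\ge0$. Then $G_\sigma=(1+G_\sigma^0\clN_\sigma B)^{-1}G_\sigma^0$ is causal. The identities
\[
G_\sigma=G_\sigma^0(1-\clN_\sigma BG_\sigma),\qquad G_\sigma^*=(G_\sigma^0)^*(1-B^*\clN_\sigma^*G_\sigma^*)
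\]
show that these operators are the stated inverses and give the bounds in $\clW$. The second estimate in \eqref{G0} gives $\|E_\sigma\|\to0$ as $\sigma\to\infty$.

Since $n$ is uniformly continuous, $\clN$ is regular and $\clQ_{i\vartheta}\to\clQ$ in $\mathcal L(\clW,L^2V')$. The regularity of $E$ and $\Gamma$ now follows from $G_{i\vartheta}-G=G_{i\vartheta}(\clQ-\clQ_{i\vartheta})G$.
\end{proof}

The next lemma passes from the whole line to half-lines.

\begin{lemma}\label{L:half}
Let $\bfT=(1-E,\mathcal C)$, where $E\in\mathcal L(L^2H)$ and $\mathcal C\in\mathcal L(L^2H,L^2\R^k)$ are any regular causal operators with $\|E_{\sigma_1}\|\le\frac12$ for some $\sigma_1>0$. Suppose that $\|\psi\|\le c\|\bfT_\sigma\psi\|$ for all $\sigma\ge0$ and $\psi\in L^2H$. Then there is $C$ such that
\[
\|\psi\|_T\le C\|\bfT\psi\|_T\qquad\text{for all }T\in\R,\ \psi\in L^2H.
\]
\end{lemma}

\begin{proof}
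Let $c_1\coloneqq2e^4c$, and choose $\ell$ so that $\bfT'\coloneqq\Phi_\ell\bfT$ satisfies $\|\bfT-\bfT'\|\le1/(4c_1)$. By \eqref{layer}, $\|\psi\|\le2c\|\bfT'_\sigma\psi\|$ for all $\sigma\ge0$.

Take $\chi\in C_c^\infty(-1,1)$ with $\sum_k\chi(\cdot-k)^2=1$. For $\Lambda>\ell$ and $T_0\in\R$, write $t'=(t-T_0)/\Lambda$ and set
\[
\chi_k(t)\coloneqq\chi(t'-k),\qquad J_k\coloneqq\{t\mid|t'-k|\le2\},\qquad\theta(t)\coloneqq\exp\bigl(-\max\{t',0\}^2\bigr).
\]
Replacing $\log\theta$ by its tangent at $t'=k$, we obtain a weight $\theta_k$ with $e^{-4}\theta_k\le\theta\le\theta_k$ on $J_k$. It is a multiple of $e^{-\sigma t}$ for some $\sigma\ge0$. Since $\bfT'\chi_k\psi$ is supported in $J_k$,
\begin{equation}\label{piece}
\|\theta\chi_k\psi\|\le\|\theta_k\chi_k\psi\|\le2c\|\theta_k\bfT'\chi_k\psi\|\le c_1\|\theta\bfT'\chi_k\psi\|.
\end{equation}
The commutator $[\bfT',\chi_k]$ is causal and equals $[\bfT',\chi_k]1_{J_k}$. By Fourier inversion, its norm is at most
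\[
\delta_\Lambda\coloneqq\frac1{2\pi}\int_\R|\widehat\chi(\vartheta)|\,\|\bfT'_{i\vartheta/\Lambda}-\bfT'\|\,d\vartheta,
\]
which tends to zero as $\Lambda\to\infty$. We apply \eqref{layer} to the commutators and to $\bfT-\bfT'$, and take the $\ell^2$-norm of \eqref{piece} over $k$. This gives
\[
\|\theta\psi\|\le c_1\|\theta\bfT\psi\|+(\tfrac14+2c_1\delta_\Lambda)\|\theta\psi\|.
\]
Fix $\Lambda$, independently of $T_0$, so that $\|\theta\psi\|\le2c_1\|\theta\bfT\psi\|$.

By causality we may assume that $\psi=0$ after $T$. Taking $T_0=T-R$ with $R>0$, we find
\begin{equation}\label{early}
\|\psi\|_{T-R}\le C\bigl(\|\bfT\psi\|_T+e^{-R^2/\Lambda^2}\|\psi\|_T\bigr).
\end{equation}
For $\psi'\coloneqq1_{(T-R,T)}\psi$, the bound on $E_{\sigma_1}$ gives $\|e^{-\sigma_1t}\psi'\|_T\le2\|e^{-\sigma_1t}(1-E)\psi'\|_T$. Both functions vanish before $T-R$. Hence
\[
\|\psi'\|_T\le2e^{\sigma_1R}\|(1-E)\psi'\|_T\le Ce^{\sigma_1R}\bigl(\|\bfT\psi\|_T+\|\psi\|_{T-R}\bigr).
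\]
Together with \eqref{early}, this yields
\[
\|\psi\|_T\le Ce^{\sigma_1R}\|\bfT\psi\|_T+Ce^{\sigma_1R-R^2/\Lambda^2}\|\psi\|_T,
\]
with $C$ independent of $R$ and $T$. For large $R$ the last term is absorbed.
\end{proof}

On step functions, causality with respect to the grid means that the block matrix is lower triangular. We include the short proof of the following known result \cite{Ar,KMT}.

\begin{lemma}\label{L:corona}
Let $\bfT$ be a bounded lower triangular block matrix such that $\|\psi\|_T\le c\|\bfT\psi\|_T$ for all $\psi$ and all $T\in h\Z$. Then $\bfT$ has a lower triangular left inverse of norm at most $c$.
\end{lemma}

\begin{proof}
Fix $m$, and let $\bfT^j$ be the compression of $\bfT$ to the indices $-m,\dots,j$. Starting from the empty matrix, we build lower triangular left inverses $X^j$ of $\bfT^j$ with norm at most $c$.

We require $X^{j+1}$ to invert $\bfT^{j+1}$ on its range, and its rows of index at most $j$ to be $(X^j,0)$. These two prescriptions have norm at most $c$ and agree where they overlap. Parrott's theorem \cite{Pa} states that a $2\times2$ operator matrix with one prescribed row and one prescribed column, both of norm at most $c$, has a completion of norm at most $c$. This provides $X^{j+1}$.

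Now take $j=m$, extend by zero, and pass to a weak operator limit point as $m\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:main}: sufficiency}
\emph{Step 1: estimates on half-lines.}
For $\psi\in L^2H$, let $y=E_\sigma\psi$ and $q=E_\sigma^*\psi$. Then
\[
\clQ_\sigma y=\kappa(1-E_\sigma)\psi,\qquad\clQ_\sigma^*q=\kappa(1-E_\sigma^*)\psi,\qquad U^\vee\clN_\sigma^*q=\kappa\Gamma_\sigma^*\psi.
\]
By \eqref{hautus}, the operators $(1-E_\sigma,W^\vee)$ and $(1-E_\sigma^*,\Gamma_\sigma^*)$ are bounded below, uniformly in $\sigma\ge0$. We apply Lemma~\ref{L:half} to the first, and to the second after reversing time. With $\|\cdot\|^T$ denoting the norm over $(T,\infty)$, we obtain
\begin{equation}\label{halfline}
\|\psi\|_T\le C\bigl(\|(1-E)\psi\|_T+\|W^\vee\psi\|_T\bigr),\qquad
\|\psi\|^T\le C\bigl(\|(1-E^*)\psi\|^T+\|\Gamma^*\psi\|^T\bigr).
\end{equation}

\emph{Step 2: discretization.}
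Let $\eps\in(0,1)$. In Steps 2--4, the constants $C$ do not depend on $\eps$.

Let $I$ be a bounded interval, $y\in\clW(I)$, and let $y'$ be $y$ minus its mean over $I$. Then $\|y'\|_{L^2(I;V')}\le|I|\,\|\dot y\|_{L^2(I;V')}$, and so
\[
\sup_I|y'|_H^2\le\int_I\bigl(|I|^{-1}|y'|_{V'}+2|\dot y|_{V'}\bigr)|y'|_V\,dt\le3\|y\|_{\clW(I)}^2.
\]
Let $H_0\subset H$ be the span of $U$, $W$, and the first $k$ eigenvectors of $A$. Let $\sfP$ be the orthogonal projection of $L^2H$ onto the space $\mathcal X$ of $H_0$-valued step functions. We use the last inequality on the intervals $I_{j-1}\cup I_j$, multiply by $h$, and sum. For $h$ small and $k$ large, we get $|\phi-1|\le\eps$ and
\begin{equation}\label{approx}
\|y-\sfS y\|_T+\|y-\sfD y\|_T+\|y-\sfP y\|_T\le\eps\|y\|_{\clW,T},\qquad y\in\clW,\quad T\in h\Z.
\end{equation}
Define $E_h\coloneqq\sfD\sfP E$ on $\mathcal X$, and $\Gamma_h\coloneqq\sfP\Gamma\sfD$ on step inputs. Both take values in $\mathcal X$ and are strictly lower triangular. On $\mathcal X$ we have
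\begin{gather*}
E_h-E=(\sfD\sfP-1)E,\qquad E_h^*-E^*=\sfP\bigl((\sfD-1)E\bigr)^*+(\sfP-1)E^*,\\
\Gamma_h^*-\Gamma^*=U^\vee(\sfP\sfD^*-1)\clN^*G^*.
\end{gather*}
By Lemma~\ref{L:G} and \eqref{approx}, these differences have norm at most $C\eps$. With respect to the grid, the first is causal and the other two are anticausal. So, for small $\eps$, \eqref{halfline} holds with $E_h,\Gamma_h$ in place of $E,\Gamma$, for $\psi\in\mathcal X$ and $T\in h\Z$.

\emph{Step 3: banded approximate inverses.}
We apply Lemma~\ref{L:corona} to the first inequality, and to the second after reversing time. This gives lower triangular matrices $X_i,Y_i$, of norm at most $C$, with
\[
X_1(1-E_h)+X_2W^\vee=1,\qquad(1-E_h)Y_1-\Gamma_hY_2=1.
\]
The second identity shows that the diagonal blocks of $Y_1$ are identities.

For block matrices, define $Z_{i\vartheta}$ and $\Phi_\ell Z$ with the step function $e^{i\vartheta t_j}$ in place of $e^{i\vartheta t}$. The two functions differ by at most $h|\vartheta|$, so $E_h$ and $\Gamma_h$ are regular in this sense. The matrix $\Phi_\ell Z$ is banded and has the same diagonal as $Z$. If $X\bfT=1$ and $\bfT$ is regular, then
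\[
(\Phi_\ell X)\bfT-1=\int_\R X_{i\vartheta/\ell}(\bfT-\bfT_{i\vartheta/\ell})\,\mathrm p(\vartheta)\,d\vartheta\longrightarrow0
\]
in norm, and likewise for right inverses. We replace $X_i,Y_i$ by $\Phi_\ell X_i,\Phi_\ell Y_i$, keeping the notation, and set $\Gamma_h'\coloneqq\Phi_\ell\Gamma_h$. For large $\ell$,
\begin{equation}\label{bezout}
\|X_1(1-E_h)+X_2W^\vee-1\|+\|(1-E_h)Y_1-\Gamma_hY_2-1\|+\|\Gamma_h'-\Gamma_h\|\le\eps.
\end{equation}

\emph{Step 4: the closed loop.}
Let $y\in\clW$ and $\zeta\in\mathcal X$ satisfy, with disturbances $g$ and $e$,
\begin{equation}\label{loop}
\clQ y=\clN U^\diamond\phi\,\sfD v+g,\qquad v=Y_2\zeta,\qquad Y_1\zeta=X_1\Gamma_h'v+X_2W^\vee\sfS y+e.
\end{equation}
Fix $T\in h\Z$ and let $\Theta\coloneqq\|y\|_{\clW,T}+\|\zeta\|_T$. We write $\psi_1\approx\psi_2$ when
\[
\|\psi_1-\psi_2\|_T\le C\bigl(\eps\Theta+\|g\|_{V',T}+\|e\|_T\bigr).
\]
The first equation in \eqref{loop} reads $y=Ey+\Gamma\phi\,\sfD v+Gg$. Applying $\sfP$ and using \eqref{approx}, we get
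\[
y\approx\sfP y\approx\sfS y,\qquad(1-E_h)\sfP y\approx\Gamma_hv.
\]
The last equation in \eqref{loop}, together with \eqref{bezout}, now gives
\[
Y_1\zeta\approx\bigl(X_1(1-E_h)+X_2W^\vee\bigr)\sfP y\approx\sfP y.
\]
By \eqref{bezout} again,
\[
\zeta\approx(1-E_h)Y_1\zeta-\Gamma_hv\approx(1-E_h)\sfP y-\Gamma_hv\approx0.
\]
Hence $v\approx0$ and $y\approx Y_1\zeta\approx0$. Lemma~\ref{L:G} gives $\|y\|_{\clW,T}\le C(\|y\|_T+\|v\|_T+\|g\|_{V',T})$, so that $\Theta\le C(\eps\Theta+\|g\|_{V',T}+\|e\|_T)$. We fix $\eps$ small and conclude that
\begin{equation}\label{loopest}
\|y\|_{\clW,T}+\|\zeta\|_T\le C\bigl(\|g\|_{V',T}+\|e\|_T\bigr).
\end{equation}

\emph{Step 5: realization.}
The matrix $Y_1-X_1\Gamma_h'Y_2$ is banded and lower triangular, with identity diagonal. Let $w_j\coloneqq W^\vee y(t_j)$. For $e=0$ and some fixed $m$, the last two equations in \eqref{loop} therefore take the form
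\[
\zeta_j=R_j(\xi_j,w_j),\qquad(\sfD v)_j=K_j\xi_j,\qquad\xi_j\coloneqq(\zeta_{j-1},\dots,\zeta_{j-m},w_{j-1},\dots,w_{j-m}),
\]
with uniformly bounded linear maps $R_j$ and $K_j$. Define $F_j,L_j$ so that $e^{\mu h}(F_j\xi_j+L_jw_j)$ is the updated list, in which $R_j(\xi_j,w_j)$ and $w_j$ are inserted and the oldest entries are dropped.

Given any $Z=(y,\xi)$, let $(g',e')=\mathbb TZ$ and put $\zeta_j\coloneqq R_j(\xi_j,w_j)$. Then $\xi_j$ differs from the above list of past values by a linear function of $e'_j,\dots,e'_{j-m+1}$. Thus \eqref{loop} holds with $\|g\|_{V',T}+\|e\|_T\le C(\|g'\|_{V',T}+\|e'\|_T)$, and \eqref{stab} follows from \eqref{loopest}.\qed

\subsection{Proof of Theorem~\ref{T:main}: necessity}
For $\sigma\ge\sigma_1$, the operator $\clQ_\sigma$ has the causal inverse $(1-E_\sigma)^{-1}G_\sigma$, and $\clQ_\sigma^*$ has the inverse $(1-E_\sigma^*)^{-1}G_\sigma^*$. So \eqref{hautus} holds for these $\sigma$.

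Let $0\le\sigma\le\sigma_1$. We apply the layer-cake formula to \eqref{stab}, with the step weight $e^{-\sigma t_j}$. This shows that \eqref{stab} holds on the whole line with the weight $e^{-\sigma t}$ in every norm, uniformly in $\sigma$. Taking $Z=(e^{\sigma t}y,0)$, first for compactly supported $y$ and then by density, we obtain
\[
\|y\|_\clW\le C\bigl(\|\clQ_\sigma y\|_{V'}+\|W^\vee\sfS y\|\bigr),\qquad y\in\clW.
\]
The map $y\mapsto W^\vee y(0)$ has finite rank on $\clW(0,h)$ and vanishes when $W^\vee y=0$ on $(0,h)$. By weak compactness, for each $\delta>0$,
\[
|W^\vee y(0)|\le\delta\|y\|_{\clW(0,h)}+C_\delta\|W^\vee y\|_{L^2(0,h)}.
\]
Summing the squares over the intervals $I_j$ gives the first inequality in \eqref{hautus}.

Next let $g\in L^2H$ have compact support. We can solve $\mathbb TZ=(e^{\sigma t}g,0)$ from rest, one interval $I_j$ at a time, because $\clQ_{\sigma_1}$ has a causal inverse. The weighted estimate then provides $y\in\clW$ and $u$ such that
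\[
\clQ_\sigma y-\clN_\sigma U^\diamond u=g,\qquad\|y\|+\|u\|\le C\|g\|.
\]
Hence $(g,q)=(y,\clQ_\sigma^*q)-(u,U^\vee\clN_\sigma^*q)$. The supremum over $\|g\|\le1$ gives the second inequality in \eqref{hautus}.\qed

\subsection{Proof of Theorem~\ref{T:decay}}
We write $Z=(y,\xi)$ for the weighted solution $(e^{\mu t}y,e^{\mu t_j}\xi_j)$.

(a) For $t<0$ set $\xi=0$, $f=0$, and $y(t)=\chi(t)e^{tA}y_0$, where $\chi\in C_c^\infty(-h,h)$ and $\chi(0)=1$. Let $1_\pm$ be the indicator functions of $\{\pm t>0\}$. Equation \eqref{abs} becomes
\[
1_+\rho(Z)+\nu1_+Ay+\eta(e^{\mu t}\fkK)*(1_+Ay)=e^{\mu t}f.
\]
We apply $\clN$, which by causality acts on locally square integrable functions supported in $\R_+$. Since $\Pi A=0$, the definition of $n$ gives $\clN(1_+\rho(Z)-e^{\mu t}f)+1_+Ay=0$. Therefore
\begin{equation}\label{data}
\mathbb TZ=\Bigl(\clN\bigl(1_-\rho(Z)+e^{\mu t}f\bigr)+1_-Ay,\ \ 1_{I_0}\xi_0\Bigr).
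\end{equation}
The functions $1_-\rho(Z)$ and $1_-Ay$ are supported in $[-h,0]$, with norm at most $C|y_0|_H$ in $L^2V'$. Letting $T\to\infty$ in \eqref{stab} proves (a).

(b) Let $\Lambda\ge1$ be a multiple of $h$, and put
\[
J_k\coloneqq[k\Lambda,(k+1)\Lambda),\qquad z_k\coloneqq\|y\|_{\clW(J_k)}+\|\xi\|_{L^2(J_k)},\qquad\pi_k\coloneqq(1+|k|)^{-\beta}.
\]
By (a), the sequence $z$ is bounded. Let $\chi_k$ be the continuous function equal to $1$ on $J_k$, affine on $J_{k\pm1}$, and zero elsewhere. It acts on step functions through multiplication by $\sfS\chi_k$. We claim that
\begin{equation}\label{comm}
\|\mathbb T\chi_kZ-\chi_k\mathbb TZ\|_{V'\times\R^N}\le\delta_\Lambda\sum_l\pi_{k-l}z_l,\qquad\text{with }\delta_\Lambda\to0\text{ as }\Lambda\to\infty.
\end{equation}
The commutators of $\chi_k$ with $\rho$ and with the second component of \eqref{T} contribute at most $C\Lambda^{-1}\sum_{|k-l|\le2}z_l$. Since $\nu\clN=1-r*(1-\Pi)$, it remains to consider the integral operator with kernel $r(t-s)(\chi_k(t)-\chi_k(s))$. We apply it to $1_{J_l}\rho(Z)$, whose norm is at most $Cz_l$. By Young's inequality, its norm on functions supported in $J_l$ is at most
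\[
\int_0^\infty|r(t)|\min\{1,t/\Lambda\}\,dt\quad\text{if }|k-l|\le2,\qquad C\Lambda^{1-\beta}\pi_{k-l}\quad\text{if }|k-l|\ge3.
\]
This proves \eqref{comm}.

By \eqref{data} and the decay of $r$, the norm of $\chi_k\mathbb TZ$ is at most $C_\Lambda\pi_k(|y_0|_H+|\xi_0|)$. Applying \eqref{stab} to $\chi_kZ$, we get
\[
z\le C_\Lambda(|y_0|_H+|\xi_0|)\,\pi+C\delta_\Lambda\,\pi*z.
\]
Since $\beta>1$, we have $\pi\in\ell^1$ and $\pi*\pi\le C\pi$. For large $\Lambda$, iteration gives $z\le2C_\Lambda(|y_0|_H+|\xi_0|)\pi$. On $J_k$, both $|y|_H$ and $|\xi|$ are bounded by $Cz_k$, and (b) follows.\qed

\section{Satisfiability of the assumptions}\label{S:sat}
\subsection{Satisfiability of Assumptions~\ref{A1} and~\ref{A2}}\label{S:set}
We consider two settings on a bounded connected Lipschitz domain. In both, $\langle Ay,v\rangle=(\nabla y,\nabla v)_{L^2}$, and the coefficients are extended by zero to $t<0$.

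\emph{Scalar setting.} This is \eqref{sys}, with $\Arc y=ay+b\cdot\nabla y$, $U=(1_{\omega^j})$, and $W=(1_{\omega_{\rm m}^i})$.

\emph{Fluid setting.} Here $d\ge2$, $V=\{v\in H_0^1(\Omega)^d\mid\diver v=0\}$, and $H$ is the closure of $V$ in $L^2(\Omega)^d$, with orthogonal projection $P_H$. We take
\[
\Arc y=P_H\bigl(ay+(b\cdot\nabla)y\bigr),\qquad a\in L^\infty(\R\times\Omega)^{d\times d},\quad b\in L^\infty(\R;W^{1,\infty}(\Omega)^d).
\]
The actuators are $P_H(1_{\omega^j}\mathbf e_k)$ and the sensors are $P_H(1_{\omega_{\rm m}^i}\mathbf e_k)$, where $\mathbf e_1,\dots,\mathbf e_d$ is the canonical basis of $\R^d$.

Assumptions~\ref{A1} and~\ref{A2} hold in both settings.

\subsection{Satisfiability of Assumption~\ref{A3}}\label{S:ker}
Let $\fkK$ be as in \eqref{ker}, and $\mu=0$. A nonnegative, nonincreasing, convex kernel that is integrable on $(0,1)$ is of positive type \cite{NS}, and its Volterra resolvent is integrable on $\R_+$ \cite{SW}. Thus
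\[
n_2\coloneqq(\nu+\eta\widehat\fkK_2)^{-1}=\nu^{-1}(1-\widehat r_2),\quad r_2\in L^1(\R_+),\qquad\text{and}\qquad n=\frac{n_2}{1+\eta\widehat\fkK_1n_2}.
\]
The last denominator is continuous on $\{\re s\ge0\}$ and tends to $1$ at infinity. Its modulus is at least $\nu|n_2|$, because $\re\widehat\fkK\ge0$, and it equals $1$ where $n_2=0$. So it never vanishes, and Assumption~\ref{A3} holds.

For the Riesz kernel, put $c=\frac\eta\nu\int_0^\infty t^{\gamma-1}e^{-t}dt$. Then $\nu n(s)=1-c/(s^\gamma+c)=1-\widehat r(s)$, where
\[
r(t)=\frac{c\sin\pi\gamma}{\pi}\int_0^\infty\frac{e^{-tx}x^\gamma\,dx}{x^{2\gamma}+2cx^\gamma\cos\pi\gamma+c^2},\qquad0\le r(t)\le C\min\{t^{\gamma-1},t^{-1-\gamma}\}.
\]
Hence Theorem~\ref{T:decay}(b) applies with $\beta=1+\gamma$.

For the exponential kernel, $\nu n(s)=(s-\mu+\gamma)/(s-\mu+\gamma+\eta/\nu)$. Assumption~\ref{A3} then holds for every $\mu\in[0,\gamma+\eta/\nu)$.

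\subsection{Satisfiability of Assumption~\ref{A4}}
\begin{theorem}\label{T:hautus}
In either setting of Section~\ref{S:set}, let Assumption~\ref{A3} hold. There are $M_*$ and $S_*$ such that Assumption~\ref{A4} holds for all $M\ge M_*$ and $S\ge S_*$. They depend on $a$ and $b$ only through bounds for their norms.
\end{theorem}

We need two lemmas. Let
\[
\Sigma\coloneqq\{z\in\mathbb C\mid|z+\alpha|\ge\alpha/4\text{ for all }\alpha\ge0\}.
\]
This set contains $0$ and is invariant under conjugation. By \eqref{symbol}, it contains $sn(s)+\kappa$ for $\re s\ge0$. In the first lemma, $|\cdot|_2$ is the norm of $L^2(\R^d)$.

\begin{lemma}\label{L:carl}
Let $\varrho>0$ and $D'\coloneqq\{\varrho/3<|x|<4\varrho\}$. There are $\lambda,\tau_0,C>0$ such that, with $\varphi(x)\coloneqq e^{\lambda(5\varrho-|x|)}$,
\[
\tau|e^{\tau\varphi}v|_2+|e^{\tau\varphi}\nabla v|_2\le C\bigl(\tau^{-1/2}|e^{\tau\varphi}f|_2+\tau^{1/2}|e^{\tau\varphi}\mathbf f|_2\bigr)
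\]
whenever $\tau\ge\tau_0$, $z\in\Sigma$, and $zv-\Delta v=f+\diver\mathbf f$, with $v\in H^1$ and $f,\mathbf f\in L^2$ compactly supported in $D'$.
\end{lemma}

\begin{proof}
We work on $D\coloneqq\{\varrho/4<|x|<5\varrho\}$, with $\lambda,\tau\ge1$. On $D$ we have $\varphi\ge1$ and
\begin{gather*}
|\nabla\varphi|=\lambda\varphi,\qquad\varphi''(\nabla\varphi,\nabla\varphi)=\lambda^4\varphi^3,\qquad\varphi''\ge-C\lambda\varphi,\\
|\Delta\varphi|\le C\lambda^2\varphi,\qquad|\Delta^2\varphi|\le C\lambda^4\varphi.
\end{gather*}
The operator $P\coloneqq e^{\tau\varphi}(z-\Delta)e^{-\tau\varphi}$ has symmetric and antisymmetric parts
\[
P_1=-\Delta-\tau^2|\nabla\varphi|^2+\re z,\qquad P_2=2\tau\nabla\varphi\cdot\nabla+\tau\Delta\varphi+i\operatorname{Im}z.
\]
Let $\chi$ be real and smooth, and let $v\in H^1_{\rm loc}(D)$, with $\chi$ or $v$ compactly supported in $D$. Since $z\in\Sigma$, the modulus of $|\chi\nabla v|_2^2+z|\chi v|_2^2$ is at least $\frac14|\chi\nabla v|_2^2$. Testing $Pv$ with $\chi^2v$ therefore gives
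\begin{equation}\label{cacc}
|\chi\nabla v|_2^2\le C\int\bigl(|\nabla\chi|^2+\tau^2\lambda^2\varphi^2\chi^2\bigr)|v|^2+C|\langle Pv,\chi^2v\rangle|,
\end{equation}
with $C$ independent of $z,\lambda,\tau$. The same holds for the formal adjoint $P^*$.

Let $v\in C_c^\infty(D)$, and put $X=\int\varphi|\nabla v|^2$ and $Y=\int\varphi^3|v|^2$. The commutator $[P_1,P_2]$ does not involve $z$, and
\begin{align*}
|Pv|_2^2\ge([P_1,P_2]v,v)&=\int\Bigl(4\tau\varphi''(\nabla v,\nabla\bar v)+\bigl(4\tau^3\varphi''(\nabla\varphi,\nabla\varphi)-\tau\Delta^2\varphi\bigr)|v|^2\Bigr)\\
&\ge4\tau^3\lambda^4Y-C\tau\lambda X-C\tau\lambda^4Y.
\end{align*}
By \eqref{cacc} with $\chi=\varphi^{1/2}$, we have $\tau\lambda X\le C\tau^3\lambda^3Y+C|Pv|_2^2$. Fixing $\lambda$ and $\tau_0$ large, we obtain
\begin{equation}\label{carl0}
\tau^{3/2}|v|_2\le C|Pv|_2,\qquad v\in C_c^\infty(D),\quad\tau\ge\tau_0.
\end{equation}

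Now let $Pv=f+\diver\mathbf f$, with $v\in H^1$ and $f,\mathbf f\in L^2$ compactly supported in $D'$. By \eqref{carl0} and the Hahn--Banach theorem, there is $q\in L^2(D)$ with $P^*q=v$ in $D$ and $|q|_2\le C\tau^{-3/2}|v|_2$. Then $q\in H^2_{\rm loc}(D)$, and \eqref{cacc} gives $|\nabla q|_{L^2(D')}\le C\tau^{-1/2}|v|_2$. From $|v|_2^2=\langle Pv,q\rangle$ we get
\[
|v|_2\le C\bigl(\tau^{-3/2}|f|_2+\tau^{-1/2}|\mathbf f|_2\bigr).
\]
Moreover, \eqref{cacc} with $\chi=1$ gives $|\nabla v|_2\le C(\tau|v|_2+\tau^{-1}|f|_2+|\mathbf f|_2)$. The lemma follows on applying these two estimates to $e^{\tau\varphi}v$, $e^{\tau\varphi}(f-\tau\nabla\varphi\cdot\mathbf f)$, and $e^{\tau\varphi}\mathbf f$.
\end{proof}

For a function $Y$ of $(x,t)$, let $[Y](x)\coloneqq\|Y(x,\cdot)\|_{L^2(\R)}$. For $D\subseteq\Omega$, let $\|Y\|_D$ be the norm in $L^2(D\times\R)$.

\begin{lemma}\label{L:prop}
Let $Y=(Y_1,\dots,Y_m)$ and $g$ be square integrable on $\Omega\times\R$, with $[\nabla Y]\in L^2_{\rm loc}(\Omega)$. Suppose that
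\[
\clZ_iY_i-\Delta Y_i=f_i+\diver\mathbf f_i,\qquad[f_i]\le c_0\bigl([Y]+[\nabla Y]+[g]\bigr),\qquad[\mathbf f_i]\le c_0\bigl([Y]+[g]\bigr),
\]
where the $\clZ_i$ are Fourier multipliers in time whose symbols have polynomial growth and values in $\Sigma$. Then, for all nonempty open sets $\clO',\Omega'\Subset\Omega$ and all $\eps>0$,
\begin{equation}\label{prop}
\|Y\|_{\Omega'}\le\eps\|Y\|_\Omega+C\bigl(\|Y\|_{\clO'}+\|g\|_\Omega\bigr),
\end{equation}
where $C$ depends only on $\eps$, $m$, $c_0$, and the sets.
\end{lemma}

\begin{proof}
Consider concentric balls $\mathbb B_\varrho\subset\mathbb B_{2\varrho}\subset\mathbb B_{4\varrho}\Subset\Omega$, say centered at the origin. Let $\chi\in C_c^\infty(D')$ equal $1$ on $\{\varrho/2\le|x|\le3\varrho\}$. Then
\begin{equation}\label{cut}
(\clZ_i-\Delta)(\chi Y_i)=\chi f_i-\nabla\chi\cdot\mathbf f_i+Y_i\Delta\chi+\diver(\chi\mathbf f_i-2Y_i\nabla\chi).
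\end{equation}
We take the Fourier transform in time, apply Lemma~\ref{L:carl} at almost every frequency, and use Plancherel's theorem. Note that $[\chi\nabla Y]\le[\nabla(\chi Y)]+|\nabla\chi|[Y]$. For large $\tau$, the terms in $\chi Y$ and $\nabla(\chi Y)$ on the right are absorbed, which leaves
\[
\|e^{\tau\varphi}\chi Y\|_{D'}\le C\bigl(\|e^{\tau\varphi}Y\|_{\operatorname{supp}\nabla\chi}+\|e^{\tau\varphi}g\|_{D'}\bigr).
\]
Let $\varphi_k$ be the value of $\varphi$ at $|x|=k\varrho$. It follows that
\[
e^{\tau\varphi_2}\|Y\|_{\mathbb B_{2\varrho}}\le Ce^{\tau\varphi_3}\|Y\|_\Omega+Ce^{\tau\varphi_0}\bigl(\|Y\|_{\mathbb B_\varrho}+\|g\|_\Omega\bigr).
\]
Since $\varphi_3<\varphi_2$, this proves \eqref{prop} for $(\Omega',\clO')=(\mathbb B_{2\varrho},\mathbb B_\varrho)$.

As $\Omega$ is connected, there are $\varrho>0$ and points $x_0,\dots,x_k$ such that $|x_{i+1}-x_i|\le\varrho$, $\mathbb B_{4\varrho}(x_i)\Subset\Omega$, $\mathbb B_\varrho(x_0)\subset\clO'$, and the balls $\mathbb B_\varrho(x_i)$ cover $\Omega'$. We have $\mathbb B_\varrho(x_{i+1})\subset\mathbb B_{2\varrho}(x_i)$. By induction on $i$, \eqref{prop} holds for every $\eps$ with $\mathbb B_\varrho(x_i)$ in place of $\Omega'$. Summing over $i$ ends the proof.
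\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:hautus}]
All constants below are independent of $\sigma\ge0$. Set $\mathfrak n\coloneqq n(\sigma+\partial_t)$ and $\clZ\coloneqq\mathfrak n(\sigma+\partial_t)+\kappa$, the latter being the multiplier with symbol $sn(s)+\kappa$ on $\re s=\sigma$.

\emph{Step 1.} Let $y\in\clW$ and $g\in L^2H$ satisfy one of the equations
\begin{equation}\label{two}
\clZ y+Ay=\kappa y-\mathfrak nBy+g,\qquad\clZ^*y+Ay=\kappa y-\mathfrak n^*B^*y+g.
\end{equation}
We claim that, for every nonempty open set $\clO_0\subset\Omega$ and every $\eps>0$,
\begin{equation}\label{key}
\|y\|\le\eps\|y\|_V+C_\eps\bigl(\|y\|_{\clO_0}+\|g\|\bigr).
\end{equation}
By the compactness of $V\subset H$, there is $\Omega'\Subset\Omega$ with $\|y\|_{\Omega\setminus\Omega'}\le\frac\eps2\|y\|_V$. Fix a ball $\clO'\Subset\clO_0$. We use repeatedly that $[\mathfrak nv]+[\mathfrak n^*v]\le C[v]$.

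In the scalar setting, $By=(a-\mu)y+b\cdot\nabla y$ and $B^*y=(a-\mu)y-\diver(by)$ in $\Omega$. Lemma~\ref{L:prop} applies to $Y=y$ and gives \eqref{key}.

In the fluid setting, $B^*$ has the same form as $B$, by integration by parts. So it suffices to treat the first equation. Let $\varpi_{ij}\coloneqq\partial_iy_j-\partial_jy_i$ and $Y\coloneqq(y,\varpi)$, so that $\|Y\|_\Omega\le C\|y\|_V$. We have
\[
\Delta y_j=\sum_i\partial_i\varpi_{ij},\qquad((b\cdot\nabla)y)_j=\sum_i(b_i\varpi_{ij}-y_i\partial_jb_i)+\partial_j(b\cdot y).
\]
We test \eqref{two} with the fields $\partial_j\psi\,\mathbf e_i-\partial_i\psi\,\mathbf e_j$, $\psi\in C_c^\infty(\Omega)$, which annihilate gradients. This gives
\[
\clZ\varpi_{ij}-\Delta\varpi_{ij}=\diver\mathbf f_{ij},\qquad[\mathbf f_{ij}]\le C([Y]+[g]).
\]
For $\chi\in C_c^\infty(\Omega)$, identity \eqref{cut} shows that $(\clZ-\Delta)(\chi\varpi)\in L^2H^{-1}(\R^d)$. The Fourier transform in $(x,t)$ and the definition of $\Sigma$ then yield
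\[
\|\chi\varpi\|_{H^1(\R^d)}\le C_\chi(\|y\|_V+\|g\|).
\]
Thus Lemma~\ref{L:prop} applies to $Y$, with the zero multiplier for the components of $y$. Finally, take $\chi\in C_c^\infty(\clO_0)$ equal to $1$ on $\clO'$. Then
\[
\|\varpi\|_{\clO'}^2\le\|\chi\varpi\|_{H^1(\R^d)}\|\chi\varpi\|_{H^{-1}(\R^d)}\le C(\|y\|_V+\|g\|)\|y\|_{\clO_0}.
\]
Together with \eqref{prop} and Young's inequality, this gives \eqref{key}.

\emph{Step 2.} Let $\clQ_\sigma y=g_0\in L^2H$. Applying $1-\Pi+\nu\mathfrak n\Pi$, we obtain the first equation in \eqref{two}, with $\|g\|\le C\|g_0\|$. Lemma~\ref{L:G} and the Poincar\'e inequality on each $\omega_{\rm m}^i$ give
\[
\|y\|_V\le C(\|y\|+\|g_0\|),\qquad\|y\|_{\clO_{\rm m}}\le CS^{-1}\|y\|_V+C_S\|W^\vee y\|.
\]
We insert these in \eqref{key} with $\clO_0=\clO_{\rm m}$. Choosing first $\eps$ small and then $S$ large, we get the first inequality in \eqref{hautus}.

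\emph{Step 3.} Let $\clQ_\sigma^*q=g_0\in L^2H$ and $p\coloneqq\clN_\sigma^*q$. Then
\begin{equation}\label{pq}
(\sigma-\partial_t+B^*)p+Aq=g_0,\qquad\Pi q=\nu\Pi p.
\end{equation}
Applying $\mathfrak n^*$ shows that $p$ solves the second equation in \eqref{two}, with $g=\mathfrak n^*g_0$. Applying $\clN_\sigma^*$ instead gives $p=(G_\sigma^0)^*(\kappa p+\clN_\sigma^*(g_0-B^*p))$. Since $B^*$ is bounded from $L^2H$ to $L^2V'$, \eqref{symbol} yields
\[
\|p\|_V+\|(\sigma-\partial_t)p\|_{V'}\le C(\|p\|+\|g_0\|).
\]
As in Step 2, now with $\clO_0=\clO$ and $M$ large, we find $\|p\|\le C(\|g_0\|+\|U^\vee p\|)$. By \eqref{pq},
\[
\|q\|\le C(\|Aq\|_{V'}+\|\Pi q\|)\le C(\|p\|+\|g_0\|).
\]
This proves the second inequality in \eqref{hautus}.
\end{proof}

\section{Optimality of the rates}\label{S:opt}
The following obstruction holds for arbitrary inputs, and wherever the actuators are placed.

\begin{theorem}\label{T:opt}
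Let Assumptions~\ref{A1} and~\ref{A2} hold, let $f=0$, and let $U$ be any finite family in $H$. In each of the following cases, the initial states for which some $u\in L^2_{\rm loc}([0,\infty))$ achieves the stated decay form a meagre subset of $H$:
\begin{enumerate}
\item[(a)] $\fkK(t)=t^{\gamma-1}$, $0<\gamma<1$, and $\clE(t)=o(t^{-1-\gamma})$;
\item[(b)] $\fkK(t)=e^{-\gamma t}$, $\gamma>0$, and $\clE(t)=O(e^{-\mu t})$ for some $\mu>\gamma+\eta/\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu_*\coloneqq0$ in case (a) and $\mu_*\coloneqq\gamma+\eta/\nu$ in case (b). With $m\coloneqq\nu+\eta\widehat\fkK$, a solution with the stated decay satisfies
\[
m(s)A\widehat y(s)=y_0-s\widehat y(s)-\widehat{\Arc y}(s)+U^\diamond\widehat u(s),\qquad\re s>0.
\]
In case (a), the right side converges as $s\downarrow0$, while $m(s)$ grows like $s^{-\gamma}$. Hence $A\widehat y(0)=0$. Also,
\[
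|\widehat y(s)-\widehat y(0)|_V\le\int_0^\infty\min\{1,st\}|y(t)|_V\,dt=o(s^\gamma),
\]
so the left side tends to zero in $V'$. In case (b), the identity extends meromorphically to $\{\re s>-\mu\}$, and $m(-\mu_*)=0$. In both cases we arrive at
\begin{equation}\label{moment}
y_0=\int_0^\infty e^{\mu_*t}\bigl((\Arc-\mu_*)y-U^\diamond u\bigr)\,dt.
\end{equation}
For an integer $l\ge1$, let $\mathcal Y_l$ be the set of $y_0$ with $|y_0|_H\le l$ for which some input gives both \eqref{moment} and $e^{\mu_*t}\clE(t)\le l(1+t)^{-1-1/l}$ for all $t\ge0$. These sets cover the set in question. Since $\dim H=\infty$, it suffices to prove that each $\mathcal Y_l$ is relatively compact.

The tail of the integral in \eqref{moment} is uniformly small on $\mathcal Y_l$, and $U^\diamond$ has finite rank. So it is enough to show that the corresponding solutions form a relatively compact set in $L^1(0,T;V)$, for each $T$. They are bounded in $\clW(0,T)$. Hence their projections $P_ky$ onto the first $k$ eigenvectors form a relatively compact set, and it remains to bound $(1-P_k)y$.

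We have $y=\mathcal Ry_0+\mathcal R*(U^\diamond u-\Arc y)$, where $\mathcal R(t)$ multiplies the $i$th eigenvector by $\varsigma_i(t)$, and $\widehat\varsigma_i(s)=(s+m(s)\alpha_i)^{-1}$. Take $\sigma>0$ such that $\eta|\widehat\fkK|\le\nu/4$ on $\{\re s\ge\sigma\}$. There,
\[
\bigl|\widehat\varsigma_i(s)-(s+\nu\alpha_i)^{-1}\bigr|\le C\alpha_i|\widehat\fkK(s)|(|s|+\alpha_i)^{-2}.
\]
By Plancherel's theorem and dominated convergence,
\[
\alpha_i\int_0^T|\varsigma_i(t)-e^{-\nu\alpha_it}|^2dt\le C\int_\R\frac{|\widehat\fkK(\sigma+\mathrm i\alpha_i\vartheta)|^2}{(1+|\vartheta|)^4}\,d\vartheta\longrightarrow0\qquad\text{as }i\to\infty.
\]
Moreover, $|(1-P_k)e^{-\nu tA}v|_V\le Ct^{-1/2}e^{-\nu\alpha_kt/2}|v|_H$ for $0<t\le T$. Therefore
\[
\delta_k\coloneqq\sup_{|v|_H\le1}\|(1-P_k)\mathcal Rv\|_{L^1(0,T;V)}\longrightarrow0.
\]
By Fubini's theorem, $\|(1-P_k)y\|_{L^1(0,T;V)}\le\delta_k\bigl(|y_0|_H+\|U^\diamond u-\Arc y\|_{L^1(0,T;H)}\bigr)\le C\delta_k$, as required.
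\end{proof}

\section{Stabilization to trajectories for fluids with memory}\label{S:NS}
Let $d\in\{2,3\}$, and let $\Omega$ be bounded, connected, and of class $C^2$. In the fluid setting, consider the Navier--Stokes equations with memory,
\begin{equation}\label{NS}
\dot{\mathbf y}+\nu A\mathbf y+\eta\,\fkK*A\mathbf y+P_H\bigl((\mathbf y\cdot\nabla)\mathbf y\bigr)=f_{\rm ext}+U^\diamond u.
\end{equation}
Let $\overline{\mathbf y}\in L^\infty(\R_+;V\cap W^{1,\infty}(\Omega)^d)$ be a solution with $u=0$. We feed the compensator with $w=W^\vee(\mathbf y-\overline{\mathbf y})$.

\begin{theorem}\label{T:NS}
Let $\fkK$ and $\mu$ satisfy Assumption~\ref{A3}; for example, let $\fkK$ be as in \eqref{ker} and $\mu=0$. For large $M$ and $S$, there are a compensator \eqref{comp} and $\delta,D>0$ with the following property. If $y_0\coloneqq\mathbf y(0)-\overline{\mathbf y}(0)$ satisfies $|y_0|_V+|\xi_0|\le\delta$, then \eqref{NS}, \eqref{comp} has a unique global solution such that $y\coloneqq\mathbf y-\overline{\mathbf y}$ lies in $L^2(0,T;\mathrm D(A))\cap H^1(0,T;H)$ for all $T$. Moreover,
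\[
e^{\mu t}|y(t)|_V\le D(|y_0|_V+|\xi_0|),\qquad\lim_{t\to\infty}e^{\mu t}|y(t)|_V=0.
\]
\end{theorem}

\begin{proof}
The difference $y$ solves \eqref{abs} with
\[
\Arc y=P_H\bigl((\overline{\mathbf y}\cdot\nabla)y+(y\cdot\nabla)\overline{\mathbf y}\bigr),\qquad f=-P_H\bigl((y\cdot\nabla)y\bigr).
\]
Theorems~\ref{T:hautus} and~\ref{T:main} provide a $\mu$-stabilizing compensator.

Consider first the linear closed loop, with $y_0\in V$ and a given $f$ such that $e^{\mu t}f\in L^2(\R_+;H)$. The first component $g$ of \eqref{data} then lies in $L^2H$. In the weighted variables,
\[
y=G^0\bigl(g+\kappa y+\clN(\phi\,U^\diamond K\xi-By)\bigr).
\]
By \eqref{symbol}, $G^0$ maps $L^2H$ into $L^2\mathrm D(A)\cap H^1(\R;H)\subset C_0(\R;V)$. Returning to the original variables and using Theorem~\ref{T:decay}(a), we find that $e^{\mu t}|y(t)|_V\to0$ and
\begin{equation}\label{strong}
\|y\|_*\coloneqq\sup_{t\ge0}e^{\mu t}|y(t)|_V+\|e^{\mu t}y\|_{L^2(\R_+;\mathrm D(A))}\le C\bigl(|y_0|_V+|\xi_0|+\|e^{\mu t}f\|_{L^2(\R_+;H)}\bigr).
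\end{equation}
Since $\mathrm D(A)\subset H^2(\Omega)^d\subset L^\infty(\Omega)^d$, we also have
\[
\|e^{\mu t}P_H((y\cdot\nabla)v)\|_{L^2(\R_+;H)}\le C\|y\|_*\|v\|_*.
\]
For small $\delta$, the contraction principle gives a solution in the ball of radius $2C(|y_0|_V+|\xi_0|)$. By causality, \eqref{strong} also holds on each interval $(0,T)$. Continuity in $T$ then shows that any solution in the stated class stays in that ball, which gives uniqueness.
\end{proof}

\section{Final remarks}\label{S:fin}
\subsection{On the compensator}
The feedback in \cite{KMR} is explicit, whereas Theorem~\ref{T:main} is an existence result. We have not estimated $M$, $S$, $N$, or $h$. As with Riccati feedbacks for nonautonomous equations, the matrices in \eqref{comp} may depend on future values of the coefficients. They do not depend on the initial state, and the input uses only past samples of the output.

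\subsection{On the memory terms}
Positivity of the kernel was used only to verify Assumption~\ref{A3}. Nonintegrable kernels of positive type that violate this assumption are not covered, and neither is the case $\nu=0$. The optimality in Theorem~\ref{T:opt} refers to the quantity $\clE$, which includes the $V$-norm of the state and the size of the input. For exponential kernels, we do not decide whether the endpoint rate $\gamma+\eta/\nu$ can be attained.

\end{document}
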